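# SMC WITH ADAPTIVE SPLITTING: MATCHING THE BEST RESAMPLING SCHEDULE WITH N log² N PARTICLES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Arnaud and Le Gland asked when resampling helps, and whether adaptive resampling can be proved efficient. This paper gives an answer for well-specified filtering problems, with errors averaged over the observations. The benchmark is the best $N$-particle filter whose multinomial resampling times are chosen from the past observations, with full knowledge of the model. A simple unbiased procedure that only looks at the weights is shown to match it with $O(N\log^2N)$ particles: heavy particles are split, and the excess population is removed uniformly at random. Up to a universal factor and an additive $1/N$, its truncated quadratic error is at most the Kullback–Leibler or mean square error of the benchmark, and at most its asymptotic variance divided by $N$. This holds for every horizon, with no mixing or boundedness assumption. In the worst case, no online procedure can do with $o(N\log^2N)$ particles. Procedures that only choose when to resample, such as the effective sample size rule, need at least of order $N^{3/2}$.

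## 1. INTRODUCTION

On a standard Borel space $E$, consider the Feynman–Kac distributions

$$\gamma_k=\delta_{x_0}R_1\cdots R_k,\qquad Z_k=\langle\gamma_k,1\rangle,\qquad \mu_k=\gamma_k/Z_k,$$

for $k\le n$, where $R_k(x,dx')=W_k(x,x')\,P_k(x,dx')$ is made of

- a Markov kernel $P_k$, the proposal,
- and a finite nonnegative function $W_k$, the weight.

Both may depend measurably on observations $Y_{1:k}$. The only assumption is that these observations come from the model.

**Assumption (A).** There are σ-finite measures $\lambda_k$ with $\int\lambda_k(dy_k)\,R_k(x,E)=1$ for all $x$ and $y_{1:k-1}$. The signal starts at $X_0=x_0$, and given the past, $(X_k,Y_k)$ has law $\lambda_k(dy_k)\,R_k(X_{k-1},dx')$.

This covers every hidden Markov model with observation densities, run with any valid proposal. Then $Z_k$ is the likelihood and $\mu_k$ is the filter.

Arnaud and Le Gland [1] describe two ways of deciding when to resample:

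- minimize the variance over the resampling times, which requires knowing the answer,
- or resample when the effective sample size [2] crosses a threshold, which is practical but heuristic.

They compute the asymptotic variance of the second, and leave its efficiency open. Related limit theorems are in [3, 4]. Under strong mixing, controlling the effective sample size gives time-uniform bounds [5], and a stricter criterion gives bounds for sampling [6]. For resampling at every step, coverage conditions give horizon-dependent bounds [7]. Schedules for annealed samplers are studied under idealized assumptions in [8], and the choice of resampling scheme in [9]. None of these results compares an adaptive procedure with the best schedule uniformly over models.

This paper determines the worst-case price of not knowing the best schedule. A factor $\log^2N$ in the number of particles is sufficient under (A) (Theorem 4.1), and it is necessary (Theorem 5.1). The price is polynomial if only the resampling times are adapted (Theorem 5.2).

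The ingredients of the procedure are old. Splitting heavy particles is used in [10, 11], where it is paired with the removal of *light* particles. Weight-blind population control is used in neutron transport [12]. The proof borrows the martingale property of the weights under the law of the data [2], the distinguished lineage of particle MCMC [13], a truncation in the spirit of [14], and Garsia's lemma [15].

## 2. RESAMPLING SCHEDULES

A *schedule* $\mathbb T$ is a sequence $0=t_0<t_1<\dots<t_{p+1}=n$ of stopping times of the observations, with $p$ possibly random. Sums over $r$ run over its *blocks* $[t_r,t_{r+1}]$. The associated filter moves $N$ particles with the $P_k$, multiplies their weights by the $W_k$, and performs multinomial resampling at $t_1,\dots,t_p$. Let $Z_n^{N,\mathbb T}$ be its usual unbiased estimate of $Z_n$, and

$$\mathcal K_N(\mathbb T)=\mathbb E\Big[\frac{Z_n^{N,\mathbb T}}{Z_n}\log\frac{Z_n^{N,\mathbb T}}{Z_n}\Big]\ \le\ \mathbb E\Big[\frac{Z_n^{N,\mathbb T}}{Z_n}-1\Big]^2 .$$

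Expectations include the observations throughout.

In the analysis, $W_k$ is replaced by $W_kZ_{k-1}/Z_k$. This divides the likelihood estimate at time $k$ by $Z_k$, and has no other effect on the algorithms. With this normalization, and with $0\cdot\infty=0$, let

$$h_k=R_{k+1}\cdots R_n1,\qquad L_k=\prod_{u=1}^kW_u(X_{u-1},X_u),$$

so that $h_n=1$ and $\langle\mu_k,h_k\rangle=1$. For $t_r\le k\le t_{r+1}$, let

$$\ell^r_k=\prod_{u=t_r+1}^kW_u(X_{u-1},X_u),\qquad m^r_k=\ell_k^r\,h_k(X_k).$$

Write $\bar\ell_r,\bar m_r$ for the values at $k=t_{r+1}$, and $\ell_r^*,m_r^*$ for the maxima over the block.

Let $\mathsf E_r^\nu$ denote expectation, for fixed $Y$, over a trajectory that starts from $\nu$ at time $t_r$ and moves with the proposal. The asymptotic variance of [1, Theorem 4.1] reads

$$V(\mathbb T)=\sum_r\mathsf E_r^{\mu_{t_r}}(\bar m_r-1)^2 .$$

The benchmark is

$$\delta_N=\inf_{\mathbb T}\ \min\{\mathcal K_N(\mathbb T),\ \mathbb EV(\mathbb T)/N\}.$$

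**Example 2.1.** Never resampling and always resampling are schedules. So is the large sample limit of the effective sample size rule, or of the entropy rule, with any threshold. Hence $\delta_N$ is at most the mean asymptotic variance of each of these algorithms, divided by $N$.

Errors are measured with the convex function $\psi(u)=u^2/(1+|u|)$. It satisfies

$$\tfrac12(u^2\wedge|u|)\le\psi(u)\le u^2\wedge|u|,\qquad \psi(\lambda u)\le(1\vee\lambda^2)\,\psi(u),$$

and hence $\psi(u+v)\le2\psi(u)+2\psi(v)$. Let also $\Phi(z)=z\log z-z+1$. From $\Phi(1+u)=u^2\int_0^1\frac{1-x}{1+xu}\,dx$, one gets

$$\tfrac12\psi(u)\le\Phi(1+u)\le u^2,\qquad \Phi(1+u)\le2N^2\,\Phi(1+u/N).\tag{1}$$

For a nonnegative martingale $f$ and bounded stopping times $s\le t$, the chain rule for entropy is

$$\mathbb E\Phi(f_t)=\mathbb E\Phi(f_s)+\mathbb E[f_s\,\Phi(f_t/f_s)].\tag{2}$$

**Lemma 2.2.**

(i) *$\mathbb E[h_k(x)\mid Y_{1:k}]=1$ for $\mu_k$-almost every $x$.*

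(ii) *$1/L_k$ is a supermartingale for the filtration $\sigma(X_{0:k},Y_{1:k})$.*

(iii) *If $1/A_k$ is a positive supermartingale between bounded stopping times $s\le t$, then $\mathbb P(\max_{s\le k\le t}A_k>\lambda)\le2\,\mathbb P(A_t>\lambda/2)$.*

(iv) *Let $z_1,\dots,z_N$ be i.i.d., nonnegative and integrable, with average $\bar z$. Then $\mathbb E\Phi(z_1)\le2N\,\mathbb E\Phi(\bar z)$. If $\mathbb Ez_1=1$, then $N\,\mathbb E\Phi(1+(z_1-1)/N)\le\mathbb E\Phi(\bar z)$.*

*Proof.* (i) By (A), the conditional expectation is at most one, and its $\mu_k$-average is one.

(ii) The conditional mean of $1/W_k(X_{k-1},X_k)$ is at most $\int\lambda_k(dy_k)\,Z_k/Z_{k-1}=1$.

(iii) Apply Markov's inequality to $1/A_t$, conditionally on the past at the first passage above $\lambda$.

(iv) If the mean is one, $\bar z$ is the density of a probability with respect to a product measure, and its marginals have densities $1+(z_i-1)/N$. Its relative entropy is at least the sum of those of its marginals. This gives the second claim and, with (1), the first. For a general mean $g>0$, use $\mathbb E\Phi(z)=\Phi(g)+g\,\mathbb E\Phi(z/g)$ for both $z=z_1$ and $z=\bar z$. The case $g=0$ is trivial. ∎

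## 3. PARTICLE APPROXIMATION

Fix integers $M\ge N\ge2$. Start with $M$ particles at $x_0$, each of weight $1/M$. For $k=1,\dots,n$, perform the following steps, omitting the last two if $k=n$ or if all weights vanish.

- **Mutation.** Move the particles independently with $P_k$, and multiply their weights by $W_k$. This gives positions $\xi_k^i$, weights $v_k^i$, and a total weight $U_k=\sum_iv_k^i$.
- **Splitting.** Replace each particle with $v_k^i\ge2U_k/N$ by $\lfloor Nv_k^i/U_k\rfloor$ copies, which share its weight equally. Let $B_k$ be the number of particles added.
- **Thinning.** Keep a uniformly random subset of $M$ of the $M+B_k$ particles, and multiply their weights by $1+B_k/M$.

The outputs are the final total weight $Z_n^M$ and the normalized weighted empirical distribution $\mu_n^M$, which is an arbitrary probability if all weights vanish. In the normalization of Section 2, $Z_n^M/Z_n=U_n$. Each step costs $O(M)$.

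Thinning ignores the weights on purpose. A light particle survives for a long time, and stands in for the schedules that have not resampled yet.

The rest of this section applies both to this procedure and to the filters of Section 2. In both, the expected total weight of the offspring of a particle equals its weight. So for fixed $Y$, weighted sums over ancestral lines are unbiased, and in particular so is the likelihood estimate.

Let $\mathcal F_k$ be generated by $Y_{1:k}$ and the particle system up to mutation $k$, and let $\mathcal G_k=\mathcal F_k\vee\sigma(Y)$. The *share* of a particle with position $x$ and weight $v$ at time $k$ is $\rho=v\,h_k(x)$. Let $\Gamma_k$ be the total share after mutation $k$, so that $\Gamma_0=1$ and $\Gamma_n=U_n$.

Define a probability $\mathbb Q$ on the particle system together with a final index $I$, by giving it density $v_n^i$ with respect to $\mathbb P$ on $\{I=i\}$. The ancestral line of $I$ is called the *spine*.

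**Lemma 3.1.** *Under $\mathbb Q$, the spine and the observations have the law of $(X,Y)$. At any stage, if $F^i\ge0$ is determined by $Y$ and the particle system so far, then*

$$\mathbb E_{\mathbb Q}\,F^{\rm spine}=\mathbb E\sum_i\rho^iF^i.\tag{3}$$

*Under $\mathbb P$, $\Gamma_k$ is a $\mathcal G_k$-martingale and $U_k=\mathbb E[\Gamma_k\mid\mathcal F_k]$ is an $\mathcal F_k$-martingale. They are the densities of $\mathbb Q$ on $\mathcal G_k$ and on $\mathcal F_k$. Given $\mathcal F_k$, the spine is at particle $i$ with $\mathbb Q$-probability $v_k^i/U_k$.*

*Proof.* The first claim is unbiasedness. Given $Y$ and the system so far, the final descendants of particle $i$ have expected total weight $\rho^i$. This gives (3) and the claims about $\Gamma_k$.

The system up to time $k$ uses only $Y_{1:k}$, and particles of positive weight almost surely avoid $\mu_k$-null sets. So Lemma 2.2(i) gives $\mathbb E[v_k^ih_k(\xi_k^i)\mid\mathcal F_k]=v_k^i$, and the other claims follow. ∎

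The spine is therefore denoted by $X$. A function of $(X,Y)$ has the same law whichever algorithm is used to build $\mathbb Q$, and this is what allows two algorithms to be compared.

## 4. ORACLE INEQUALITY

From now on, $C$ denotes a universal constant, which may change from line to line.

**Theorem 4.1.** *Assume (A), $N\ge2$ and $M\ge30\,N\log^2N$. For any horizon $n$ and any measurable $\phi$ with $|\phi|\le1$,*

$$\mathbb E\,\psi\Big(\frac{Z_n^M}{Z_n}-1\Big)+\mathbb E\,|\langle\mu_n^M-\mu_n,\phi\rangle|^2\ \le\ C\Big(\delta_N+\frac1N\Big).$$

In particular, let $V^*=\inf_{\mathbb T}\mathbb EV(\mathbb T)$ be finite and $0<\varepsilon<1$. Both errors are $O(\varepsilon)$ with $O(N\log^2N)$ particles, where $N=\lceil(1+V^*)/\varepsilon\rceil$.

For the proof, fix a schedule and let $\delta$ be either $\mathcal K_N(\mathbb T)$ or $\mathbb EV(\mathbb T)/N$, assumed finite. Define

$$\zeta_k(x,x')=\frac{W_{k+1}(x,x')\,h_{k+1}(x')}{h_k(x)},\qquad D_k(x,\rho)=\frac1\rho\int P_{k+1}(x,dx')\,\psi\big(\rho\,(\zeta_k(x,x')-1)\big),$$

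with $D_k=0$ for a zero share. The function $D_k$ is nondecreasing in $\rho$, and $D_k(x,\lambda\rho)\le\lambda D_k(x,\rho)$ for $\lambda\ge1$. Let

$$\Psi=\sum_r\Big[\sum_{t_r\le k<t_{r+1}}D_k(X_k,m_k^r/N)+\frac{(m_r^*-16)^+}N\Big].$$

The first step turns the accuracy of the schedule into a statement about $(X,Y)$ alone.

**Proposition 4.2.**

$$\frac1N\,\mathbb E\log L_n+\mathbb E\sum_r\log^+\frac{\bar\ell_r}{2N}+\mathbb E[1\wedge\Psi]\le C\delta .$$

*Proof.* Write $s=t_r$ and $t=t_{r+1}$. Drop the index $r$ within a block, and let every block term carry the indicator that the block exists. There are two cases.

- (a) If $\delta=\mathcal K_N(\mathbb T)$, let $U,\Gamma,\mathbb Q$ refer to the scheduled filter, and let $\nu$ be its weighted empirical distribution at time $s$. Given $\mathcal G_s$, its $N$ trajectories in the block are i.i.d. with the law of $\mathsf E=\mathsf E_r^\nu$. Blocks with $U_s=0$ contribute nothing.
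- (b) If $\delta=\mathbb EV(\mathbb T)/N$, let $\nu=\mu_s$ and $\mathsf E=\mathsf E_r^\nu$. Read $U_s$ and $\Gamma_s$ as $1$, and $\mathbb Q$ as the law of $(X,Y)$.

In both cases, a nonnegative function $F$ of $\mathcal G_s$ and of the trajectory in the block satisfies

$$\mathbb E_{\mathbb Q}F=\mathbb E[U_s\,\mathsf E(\bar mF)].\tag{4}$$

By Lemma 2.2(i), $\bar m$ can be replaced by $\bar\ell$ if $F$ involves no observation after $t$.

*The first two terms.* Taking $F=1$ gives $\mathbb E[U_s\mathsf E\bar\ell]=\mathbb EU_s$. Therefore

$$\mathbb E\log L_n=\sum_r\mathbb E[U_s\,\mathsf E\Phi(\bar\ell)].$$

In case (a), $z_r=U_t/U_s$ is an average of $N$ conditionally independent copies of $\bar\ell$, and $\sum_r\mathbb E[U_s\Phi(z_r)]=\delta$ by (2). Lemma 2.2(iv) gives $\mathbb E\log L_n\le2N\delta$. Along the spine, $\bar\ell\le Nz_r$. So the second term is at most $\sum_r\mathbb E[U_sz_r\log^+(z_r/2)]\le C\delta$, because $z\log^+(z/2)\le C\Phi(z)$.

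In case (b), Lemma 2.2(i) and Jensen's inequality give $\sum_r\mathbb E\,\mathsf E(\bar\ell-1)^2\le\mathbb EV(\mathbb T)$. Conclude with $\Phi(z)\le(z-1)^2$ and $z\log^+(z/2N)\le(z-1)^2/N$.

*The third term.* Under $\mathsf E$, the sequence $m_k$ is a martingale with mean $g=\Gamma_s/U_s$. Let

$$\Omega_r=\{U_s,\Gamma_s\in[\tfrac12,2]\},\qquad f_k=1+\frac{m_k/g-1}N,\qquad e_r=N\,\mathsf E\Phi(f_t).$$

Then

$$\mathbb Q\Big(\bigcup_r\Omega_r^c\Big)\le C\delta,\qquad \sum_r\mathbb E[U_s1_{\Omega_r}e_r]\le4\delta.\tag{5}$$

In case (b), this follows from (1). In case (a), stop each of $U$ and $\Gamma$ when it leaves $[\frac12,2]$, and use $z\le C\Phi(z)$ outside this interval. This gives the first bound. For the second, (2) and Lemma 2.2(iv) give $\delta=\sum_r\mathbb E[\Gamma_s\Phi(\Gamma_t/\Gamma_s)]\ge\sum_r\mathbb E[\Gamma_se_r]$, and $U_s\le4\Gamma_s$ on $\Omega_r$.

Work now on $\Omega_r$, where $g\in[\frac14,4]$. If $m_k\le17N$, then $f_k\in[\frac12,69]$, and (1) gives

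$$\psi\big((m_{k+1}-m_k)/N\big)\le Cf_k\,\Phi(f_{k+1}/f_k).$$

The conditional mean of the left side is $(m_k/N)\,D_k(X_k,m_k/N)$. Summing with (2),

$$\mathsf E\Big[\bar m\sum_{s\le k<t}1_{\{m_k\le17N\}}D_k(X_k,m_k/N)\Big]\le Ce_r.\tag{6}$$

After tilting by $\bar m/g$, the sequence $1/m_k$ is a supermartingale. Integrating Lemma 2.2(iii) over $\lambda\in[16,16+N]$ gives

$$\mathsf E\Big[\bar m\Big(1\wedge\frac{(m^*-16)^+}N\Big)\Big]\le4\,\mathsf E\Big[\bar m\Big(1\wedge\frac{\bar m}N\Big)1_{\{\bar m>8\}}\Big]\le Ce_r.\tag{7}$$

The last step uses (1), and $f_t-1\ge\bar m/8N$ when $\bar m>8$.

Let $\Theta_r$ be the sum of the two factors that multiply $\bar m$ on the left of (6) and (7). Since $m_k>17N$ forces $\Theta_r\ge1$, it holds that $1\wedge\Psi\le\sum_r\Theta_r$. Now (4)–(7) give $\mathbb E[1\wedge\Psi]\le C\delta$. ∎

From here on, $U,\Gamma,\mathbb Q$ refer to the procedure of Section 3, with $B_0=0$. Let $T$ be the first time at which $U_k\notin[\frac12,2]$, or $n$ if there is none. Set

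$$\phi_k=\frac{R_{k+1}\cdots R_n\phi}{h_k},\qquad q_k(x)=\int P_{k+1}(x,dx')\,\zeta_k(x,x')\,(\phi_{k+1}(x')-\phi_k(x))^2,$$

and $\Gamma_k^\phi=\sum_iv_k^i\,(h_k\phi_k)(\xi_k^i)$. Let $\rho_k^\circ$ and $\rho_k^+$ be the share of the spine after splitting and after thinning, and

$$A=\sum_{0\le k<T}\Big[\rho_k^\circ\,\frac{B_k}M+D_k(X_k,\rho_k^+)+\rho_k^+q_k(X_k)\Big].$$

**Lemma 4.3.** $\ \mathbb E\,\psi(\Gamma_T^\phi-\langle\mu_n,\phi\rangle)\le C\,\mathbb E_{\mathbb Q}[1\wedge A]$.

*Proof.* Condition on $Y$. The sum $\sum_i\rho^i\phi_k(\xi^i)$ starts at $\langle\mu_n,\phi\rangle$, is unchanged by splitting, and is a martingale along the thinning and mutation stages.

Just before each such stage, up to time $T$, give particle $i$ a *charge* $\alpha_i$. It is $\rho^iB_k/M$ for thinning, and $D_k(\xi^i,\rho^i)+\rho^iq_k(\xi^i)$ for mutation. *Mark* a particle, and all its descendants, as soon as the sum of the charges along its line exceeds one.

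By (3), the total share of the lines at the moments they are first marked has mean $\mathbb Q(A>1)$. So has the total share of the marked particles at time $T$. Hence the martingale increments of marked particles add up to a variable whose $L^1$ norm is at most $2\,\mathbb Q(A>1)$. Also by (3),

$$\mathbb E\sum_{\rm stages}\ \sum_{i\ \rm unmarked}\rho^i\alpha_i\le\mathbb E_{\mathbb Q}[1\wedge A].$$

At a thinning stage, the variance formula for sampling without replacement bounds the conditional variance of the unmarked increment by $2(B_k/M)\sum(\rho^i)^2=2\sum\rho^i\alpha_i$.

At a mutation stage, the increments $\Delta_i=\rho^i(\zeta_k\phi_{k+1}-\phi_k)$ are conditionally independent and centered. Since

$$|\zeta_k\phi_{k+1}-\phi_k|\le|\zeta_k-1|+(\zeta_k\wedge1)\,|\phi_{k+1}-\phi_k|,$$

the conditional mean of $\psi(\Delta_i)$ is at most $2\rho^i\alpha_i$. Write $\Delta_i$ as the sum of $\Delta_i1_{\{|\Delta_i|\le1\}}$ and $\Delta_i1_{\{|\Delta_i|>1\}}$, each recentered. The first has conditional variance at most $4\rho^i\alpha_i$, and the second has conditional $L^1$ norm at most $8\rho^i\alpha_i$.

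By orthogonality of martingale increments, the error is thus $O+O'$, with $\mathbb EO^2+\mathbb E|O'|\le C\,\mathbb E_{\mathbb Q}[1\wedge A]$. Finally, $\psi(O+O')\le2O^2+2|O'|$. ∎

It remains to show that little thinning occurs within any block of the schedule. Let $S$ be the first $k<T$ such that

$$\sum_{u=t_r}^kB_u/M>1,\qquad\text{where }t_r\le k<t_{r+1},$$

and let $S=\infty$ if there is none. Call $k$ *regular* if $k<T$ and $k\le S$. Let $\kappa=\sum_{k\ \rm regular}B_k/M$.

**Lemma 4.4.** $\ \mathbb Q(S<\infty)+\mathbb E_{\mathbb Q}\,\kappa/N\le C(\delta+1/N)$.

*Proof.* All expectations are under $\mathbb Q$. Let $\theta=M/N$ and $a=\lceil\log_2N\rceil+8$. The hypothesis on $M$ gives $\theta\ge14$ and $\theta\ge2a\log N$.

Let $J$ be the number of regular times at which the spine is split, and $J_r$ the number of these in $[t_r,t_{r+1})$. Let $\beta_k$ be the probability, given $\mathcal F_k$, that $k$ is such a time. A split particle adds at most $Nv_k^i/U_k$ particles. So Lemma 3.1 gives, for regular $k$,

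$$B_k/M\le\beta_k/\theta,\qquad\text{hence}\qquad\mathbb E\kappa\le\mathbb EJ/\theta.\tag{8}$$

*Total number of splits.* Each split at least halves the weight, and thinning multiplies it by at most $e^{B_k/M}$. Just before a regular split, the weight is at least $1/N$. At the last one, this gives $1/N\le M^{-1}2^{1-J}e^\kappa L^*$, where $L^*=\max_{k\ge0}L_k\ge1$. So $J\log2\le\kappa+\log L^*$, also when $J=0$.

By Lemma 2.2(ii)–(iii), $\mathbb E\log L^*\le2\,\mathbb E\log^+(2L_n)$ and $\mathbb E\log^-L_n\le1$. With (8) and Proposition 4.2,

$$\mathbb EJ\le C(1+N\delta).\tag{9}$$

This proves the bound on $\kappa$.

*Splits in one block.* Suppose $J_r\ge2$. After the splitting step at $t_r$, every weight is at most $4/N$. From then until the last regular split of the block, thinning multiplies the weight of the spine by at most $e$, and at least $J_r-2$ splits occur. So $1/N\le(4e/N)\,2^{2-J_r}\ell_r^*$, which gives $2^{J_r}\le64\,\ell_r^*$. Hence, in all cases, $(J_r-a)^+\le\log_2^+(\ell_r^*/4N)$. By Lemma 2.2(ii)–(iii) and Proposition 4.2,

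$$\sum_r\mathbb E(J_r-a)^+\le C\sum_r\mathbb E\log^+(\bar\ell_r/2N)\le C\delta.\tag{10}$$

*Concentration.* For $k\in[t_r,t_{r+1})$, write $\beta_k=\beta_k'+\beta_k''$, where $\beta_k'$ accounts for the first $a$ splits of the spine in the block. Let $\Lambda_r'$ and $\Lambda_r''$ be the corresponding sums over the block. Then $\mathbb E\Lambda_r'\le\mathbb EJ_r$ and $\mathbb E\Lambda_r''=\mathbb E(J_r-a)^+$.

Here is Garsia's argument. For $\lambda\ge0$, let $\tau$ be the first time the partial sums of $\beta'$ in the block exceed $\lambda$. It is a stopping time, and at most $a$ splits are counted from then on. So

$$F(\lambda):=\mathbb E(\Lambda_r'-\lambda)^+\le\mathbb E\sum_{\tau\le k<t_{r+1}}\beta_k'\le a\,\mathbb Q(\Lambda_r'>\lambda)=-aF'(\lambda)$$

for almost every $\lambda$. Therefore $F(\theta/2)\le e^{-\theta/2a}F(0)\le\mathbb EJ_r/N$.

If $S\in[t_r,t_{r+1})$, then $\Lambda_r'+\Lambda_r''>\theta$ by (8), so $(\Lambda_r'-\theta/2)^++\Lambda_r''>\theta/2$. Summing over $r$,

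$$\mathbb Q(S<\infty)\le\frac2\theta\Big[\frac{\mathbb EJ}N+\sum_r\mathbb E(J_r-a)^+\Big].$$

Conclude with (9) and (10). ∎

*Proof of Theorem 4.1.* For $t_r\le k<t_{r+1}$, write $m_k=m_k^r$. Every weight is at most $4/N$ after splitting at a time $t_r<T$. So on $\{S=\infty\}$, for $k<T$,

$$\rho_k^\circ\le\rho_k^+\le4e\,m_k/N\le11\,m_k/N.$$

Let $\chi_k=1\wedge\max_{u\le k}(m_u-16)^+/N$, which is nondecreasing and at most $1\wedge\Psi$. On $\{S=\infty,\ \Psi\le1\}$, the sum of $B_k/M$ over the times $k<T$ of any block is at most one, and therefore

$$A\le11\Big[\Psi+\frac{16\,\kappa}N+\sum_{k<n}\Big(\frac{16}N+\chi_k\Big)q_k(X_k)\Big].$$

Given $Y$, the $q_k(X_k)$ are the conditional variances of the increments of the martingale $\phi_k(X_k)$, which is bounded by one. So $\mathbb E[\sum_{k\ge u}q_k(X_k)\mid X_{0:u},Y]\le1$. Summation by parts gives $\mathbb E\sum_k\chi_kq_k(X_k)\le\mathbb E[1\wedge\Psi]$.

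Put $\varepsilon=\delta+1/N$. Proposition 4.2 and Lemma 4.4 now give $\mathbb E_{\mathbb Q}[1\wedge A]\le C\varepsilon$, and Lemma 4.3 gives

$$\mathbb E\,\psi(\Gamma_T^\phi-\langle\mu_n,\phi\rangle)\le C\varepsilon.\tag{11}$$

Take $\phi=1$. Since $U_T=\mathbb E[\Gamma_T\mid\mathcal F_T]$, Jensen's inequality gives $\mathbb E\psi(U_T-1)\le C\varepsilon$. On the event $\mathcal B=\{U_T\notin[\frac12,2]\}$, it holds that $1+U_T\le C\psi(U_T-1)$. Hence

$$\mathbb P(\mathcal B)+\mathbb E[\psi(U_n-1);\mathcal B]\le2\,\mathbb E[1+U_T;\mathcal B]\le C\varepsilon.$$

Outside $\mathcal B$, one has $T=n$, so the bound on the likelihood follows. Outside $\mathcal B$, one also has

$$|\langle\mu_n^M-\mu_n,\phi\rangle|\le2\,|\Gamma_n^\phi-\langle\mu_n,\phi\rangle|+2\,|U_n-1|.$$

Both absolute values on the right are at most $3$, so their squares are at most $4$ times their images by $\psi$. With (11), this gives the bound on the filter. Finally, take the infimum over the schedule and over the two choices of $\delta$. ∎

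## 5. LOWER BOUNDS

An *online procedure with $M$ particles* alternates the mutation step of Section 3 with arbitrary selection steps. After mutation $k$, it may copy, discard and reweight its particles in any way, keeping at most $M$ of them. It may use the horizon, its own history, $Y_{1:k}$, and the kernels $P_j,W_j$ for $j\le k$, but not the later kernels. Its estimate is its final total weight, and is zero if all weights vanish at some time.

**Theorem 5.1.** *Let $d\ge1$, $H=32^d$ and $M\le Hd^2/2$. For any online procedure with $M$ particles, there are a finite-state hidden Markov model, a proposal satisfying (A), and a deterministic schedule, such that*

$$\mathbb EV(\mathbb T)\le15H,\qquad\mathcal K_N(\mathbb T)\le32H/N\quad\text{for all }N\ge H,$$

*while the procedure estimates the likelihood by $0$ with probability at least $1/3$.*

Take $N$ to be a large fixed multiple of $H$, and let $d\to\infty$. This shows that no online procedure satisfies the bound of Theorem 4.1 with $M=o(N\log^2N)$.

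*Proof.* Let $\pi=8^{-d}$, so that $d^2\pi\le2^{-d-1}$. The model has $1/\pi$ independent epochs. Each starts with the signal *waiting*, whatever its previous state, and has $d$ rounds. Round $i$ goes as follows.

- A waiting signal becomes *active* with probability $1/2$.
- There are $d$ trials. At trial $l$, an active signal falls into the *trap* $(i,l)$ with probability $\pi/(2^{-i}-(l-1)\pi)\le1/2$.
- It is observed whether the signal is still active. If so, it is retired for the rest of the epoch.

Traps are absorbing within the epoch, and each of the $d^2$ traps has probability $\pi$. One trap $b$ is designated in each epoch. At the last step, the signal draws a uniform label in $\{1,\dots,H\}$. The label is displayed if the signal is in $b$, and otherwise $0$ is observed.

The proposal follows the signal, except that an active particle falls with probability $1/2$ at each trial. So the product of the unnormalized weights over any part of an epoch is at most $2^d$.

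*The schedule.* Resample between epochs, and just before the trial leading to $b=(i,l)$. Let $V'$ and $V''$ be the contributions of the two blocks of an epoch. Each is at most the supremum of its $\bar m$.

Every record of an epoch without a displayed label has probability at least $2^{-d-1}$. For such a record, $V'+V''\le4\cdot4^d$.

A label is displayed with probability $\pi$. In that case, $V'\le2^d/\pi$. Just before the trial, the filter gives the active state a mass of at least $2^{-i-1}/(2^{1-i}+d^2\pi)\ge1/5$. In the second block, $\bar m$ is constant on the trajectories that start active, fall into $b$ and draw the right label, and is zero elsewhere. These trajectories have proposal probability at least $1/(10H)$, so $V''\le10H$. Altogether,

$$\mathbb EV(\mathbb T)\le\pi^{-1}\,(5\cdot4^d+10\pi H)=15H.$$

Now let $N\ge H$. In the first block of an epoch, $\bar\ell\le2\cdot4^d\le N$. Conditioning at the intermediate resampling time bounds the relative variance of the factor contributed by this epoch by

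$$\frac{V'}N+\Big(1+\frac{\sup\bar\ell}N\Big)\frac{1+V''}N\le\frac{V'+2+2V''}N.$$

The factors are independent, so $\mathcal K_N$ is additive over epochs. This gives $\mathcal K_N(\mathbb T)\le(30H+2/\pi)/N\le32H/N$.

*The procedure.* Draw the designated traps independently and uniformly. Given all earlier epochs, a label is displayed with probability $\pi$. Given this event, $b$ is still uniform, and neither the kernels nor the observations before the last step depend on $b$. So $b$ is independent of the particles, and it contains at most $M/d^2$ of them on average.

Each of these draws the displayed label with probability $1/H$, and every other particle gets weight zero. So all weights vanish with conditional probability at least $1-M/(d^2H)\ge1/2$. The procedure therefore survives all epochs with probability at most $(1-\pi/2)^{1/\pi}\le e^{-1/2}<2/3$. The same bound holds for some fixed choice of the traps. ∎

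A *timing rule* is an online procedure that starts with $M$ equal weights and, at each time, either does nothing or resamples, by any unbiased scheme, to $M$ equal weights with the same total. The algorithm of [1] is a timing rule, whatever its criterion and threshold.

**Theorem 5.2.** *Let $H=j^2$ for an integer $j\ge2$, and $M\le H^{3/2}/10$. For any timing rule with $M$ particles, there are a finite-state hidden Markov model, a proposal satisfying (A), and a deterministic schedule with $\mathbb EV(\mathbb T)\le7H$, such that the estimate $\hat Z_n$ of the rule satisfies $\mathbb E\psi(\hat Z_n/Z_n-1)\ge1/30$.*

*Proof.* Let $q=1/j$. There are $j$ independent epochs of two steps, each with a designated state $b\in\{0,1\}$.

- The signal moves, unobserved, to $1$ with probability $q$ and to $0$ otherwise. The proposal exchanges these probabilities.
- The signal draws a uniform label in $\{1,\dots,H\}$. If it is in state $b$, the label is displayed, with probability $1$ if $b=1$ and $q/(1-q)$ if $b=0$. Otherwise $0$ is observed.

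A label is displayed with probability $q$, whatever $b$ is.

Resample between epochs, and also between the two steps when $b=0$. Without a display, $\bar m\le2/q$ in each block. With a display, the block that contains the label contributes at most $H/(1-q)\le2H$, and the other block, if there is one, at most $1/q$. So $\mathbb EV(\mathbb T)\le j\,(4/q+1+2qH)\le7H$.

Now draw each $b$ independently and uniformly, and consider an epoch before which $U$ has not left $[\frac12,2]$. After the first step, the expected number of particles in state $0$ is $Mq$, and the expected weight in state $1$ is at most $2q$. Call state $1$ *starved* if the rule resamples at this point, and state $0$ starved otherwise. The number of particles in the starved state, multiplied by the indicator that $U$ has still not left $[\frac12,2]$, has mean at most $Mq+4Mq$.

Independently, with probability $q/2$, the starved state is $b$ and a label is displayed. So $U$ leaves $[\frac12,2]$ during the epoch with conditional probability at least $(q/2)(1-5Mq/H)\ge q/4$. For some fixed choice of the $b$'s, it therefore leaves this interval with probability at least $1-e^{-1/4}>1/5$. Since $U$ is a martingale and $\psi(1/2)=1/6$, optional stopping and Jensen's inequality conclude the proof. ∎

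The scope of these results should be kept in mind. Theorem 4.1 is an average over data drawn from the model, and it bounds a truncated relative error of the likelihood, not its variance. Its competitors use multinomial resampling, at times that may depend on the past observations but not on their own particles. The effective sample size rule is thus covered through its asymptotic variance only. The constant $C$ has not been optimized. The lower bounds use time-inhomogeneous models with deliberately poor proposals, and they leave room for a smaller overhead in narrower classes, such as the linear Gaussian models considered in [1].

## 6. REFERENCES

[1] É. Arnaud and F. Le Gland, "SMC with adaptive resampling: large sample asymptotics," *IEEE Workshop on Statistical Signal Processing*, 2009.

[2] A. Kong, J. S. Liu, and W. H. Wong, "Sequential imputations and Bayesian missing data problems," *J. Amer. Statist. Assoc.*, vol. 89, pp. 278–288, 1994.

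[3] R. Douc and É. Moulines, "Limit theorems for weighted samples with applications to sequential Monte Carlo methods," *Ann. Statist.*, vol. 36, pp. 2344–2376, 2008.

[4] P. Del Moral, A. Doucet, and A. Jasra, "On adaptive resampling strategies for sequential Monte Carlo methods," *Bernoulli*, vol. 18, pp. 252–278, 2012.

[5] N. Whiteley, A. Lee, and K. Heine, "On the role of interaction in sequential Monte Carlo algorithms," *Bernoulli*, vol. 22, pp. 494–529, 2016.

[6] J. H. Huggins and D. M. Roy, "Sequential Monte Carlo as approximate sampling: bounds, adaptive resampling via ∞-ESS, and an application to particle Gibbs," *Bernoulli*, vol. 25, 2019.

[7] N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, and A. Krishnamurthy, "Reject, resample, repeat: understanding parallel reasoning in language model inference," arXiv:2603.07887, 2026.

[8] S. Syed, A. Bouchard-Côté, K. Chern, and A. Doucet, "Optimised annealed sequential Monte Carlo samplers," arXiv:2408.12057, 2024.

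[9] R. J. Webber, "Unifying sequential Monte Carlo with resampling matrices," arXiv:1903.12583, 2019.

[10] P. Grassberger, "Pruned-enriched Rosenbluth method: simulations of θ polymers of chain length up to 1 000 000," *Phys. Rev. E*, vol. 56, pp. 3682–3693, 1997.

[11] A. Gandy and F. D.-H. Lau, "The chopthin algorithm for resampling," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[12] I. Variansyah and R. G. McClarren, "Analysis of population control techniques for time-dependent and eigenvalue Monte Carlo neutron transport calculations," *Nucl. Sci. Eng.*, vol. 196, pp. 1280–1305, 2022.

[13] C. Andrieu, A. Doucet, and R. Holenstein, "Particle Markov chain Monte Carlo methods," *J. Roy. Statist. Soc. B*, vol. 72, pp. 269–342, 2010.

[14] S. Chatterjee and P. Diaconis, "The sample size required in importance sampling," *Ann. Appl. Probab.*, vol. 28, pp. 1099–1135, 2018.

[15] A. M. Garsia, *Martingale Inequalities: Seminar Notes on Recent Progress*, Benjamin, 1973.
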